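# Nearly Minimax Tests and Confidence Balls for Functional Multiple-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a functional multiple-index model with $d$ indices, a $p$-smooth link, and combined smoothness $s$ of the predictor and the index functions. Bottleneck networks are known to predict in this model at the rate $n^{-2s/(2s+1)}+n^{-2p/(2p+d)}$, up to logarithms. We determine how accurately the data reveal the number of indices and the error of a fitted network. We assume fully observed curves with jointly sub-Gaussian rescaled coefficients, sub-Gaussian noise of constant unknown variance, known smoothness bounds with $s>1$, and $d<4p$. Up to logarithmic factors, both problems are governed by
$$\rho_n^2=n^{-\frac{4s}{4s+1}}+n^{-\frac{4p}{4p+d+1/s}}.$$
(i) For every $r<d$, this is the minimax squared separation for testing $r$ indices against $d$. (ii) Every independently fitted bounded predictor admits a confidence ball whose squared radius is of the order of its excess risk plus $\rho_n^2$, and the second term is unavoidable. Thus the index and the link, whose costs separate in prediction, interact in inference through the effective dimension $d+1/s$. The procedures require no density, linearity or identifiability condition, but they use an exhaustive search.

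## 1 Introduction

A functional multiple-index model explains a scalar response through a few linear functionals of a curve and an unknown link (Chen et al., 2011). Liu and Chatla (2026) show that a deep network with a narrow first layer attains, up to logarithms, the minimax excess risk
$$e_n(d)=n^{-\frac{2s}{2s+1}}+n^{-\frac{2p}{2p+d}}. \tag{1.1}$$
Their architecture is specified in terms of the number of indices, and they identify inference for this model as a direction for future work. Two questions then arise. Can the data show that a bottleneck is too narrow? Can they certify the accuracy of a fitted network?

Minimax testing theory covers the two components of the model separately. For a $p$-smooth function of $d$ known variables, the squared separation rate is $n^{-4p/(4p+d)}$ (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). For functional linear regression it is $n^{-4s/(4s+1)}$ (Hilgert et al., 2013). The closest work on the number of functional indices is Li and Hsing (2010), who construct asymptotic tests from inverse regression. Chen et al. (2023) estimate the index space optimally when its dimension is known and a linearity condition holds. For vector covariates, Serdyukova (2026) studies the price of an unknown orientation in pointwise estimation. We know of no minimax separation rate for the number of functional indices.

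By analogy with (1.1), one might expect the sum of the two classical testing rates. That guess is wrong by a power of $n$ whenever $p<ds+1$. Our contributions, under the assumptions of Section 2 and for $d<4p$, are the following.

(i) We construct a corrected residual variance that estimates the realized noise level $n^{-1}\sum_i\epsilon_i^2$ with error $\rho_n^2$, up to logarithms. This is polynomially smaller than $e_n(d)$. The construction covers the nonconvex model by ridge regressions in which each large block of regressors depends on only a few nonlinear parameters.

(ii) We show that $\rho_n^2$ is the minimax squared separation for testing $r$ against $d$ indices, up to logarithms, for all $0\le r<d$. It can be smaller than the rate at which the null model itself can be estimated. The lower bound holds for Gaussian curves and needs only one unknown index function. In contrast, quadratic U-statistics miss some single-index alternatives of logarithmic size.

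(iii) We estimate the excess risk of an arbitrary bounded predictor and obtain confidence balls. Up to logarithms, a ball that is valid for $d$ indices can shrink at the rate for $r$ indices if and only if $d+1/s\le2\max(r,p/s)$.

Several ingredients are borrowed. Degrees-of-freedom corrections of residual variances are classical (Hall and Marron, 1990). The cost of scanning many chi-squared statistics appears in Baraud et al. (2003) and Ingster and Lepski (2003). Chaining for quadratic forms is developed in Krahmer et al. (2014), and the route from risk estimation to confidence balls follows Robins and van der Vaart (2006). The new elements are the block structure of the ridge regressions and a multiscale prior on the index function.

Section 2 defines the statistic and gives a general bound. Sections 3 and 4 apply it to testing and to confidence balls, and Section 5 discusses limitations. Appendix A contains the proofs.

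## 2 General Framework

We observe $n$ independent copies of $(Y,X)$, where $X\in L_2([0,1])$ and
$$Y=F_0(X)+\epsilon .$$
Fix an orthonormal basis $\{\varphi_k\}$ and numbers $m_1>1/2$ and $m_2\ge0$ with $s=m_1+m_2>1$. Put $Z_k=k^{m_1}\langle X,\varphi_k\rangle$. If $b_k=k^{-m_1}\langle\beta,\varphi_k\rangle$, then $\langle X,\beta\rangle=b^\top Z$, and $\sum_kk^{2s}b_k^2$ is the squared $m_2$-Sobolev norm of $\beta$. We regard functionals of $X$ as functions of $Z$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $\|\cdot\|_n$ for the empirical $L_2$ norm. For a matrix $B$ with rows $B_1,B_2,\dots$, let $\|B\|_s^2=\sum_kk^{2s}|B_k|^2$. The operator $\Pi_K$ keeps the rows $k\le K$, so
$$|B-\Pi_KB|\le K^{-s}\|B\|_s .$$

### 2.1 Multiple-index Classes

Fix integers $p,d\ge1$ and a radius $R>0$. Define
$$\mathcal M_r=\Big\{z\mapsto h(B^\top z):\ B\text{ has }r\text{ columns},\ \|B\|_s\le R,\ \max_{|\alpha|\le p}\|\partial^\alpha h\|_\infty\le R\Big\}.$$
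These classes are nested, and $\mathcal M_0$ consists of the constants in $[-R,R]$. Up to the value of the radius, $\mathcal M_d$ is the class of Liu and Chatla (2026) with one predictor. The indices may be small or collinear.

The price of using only $r$ indices is
$$\Delta_r(F)=\inf\big\|F-g(\langle X,\beta_1\rangle,\dots,\langle X,\beta_r\rangle)\big\|,$$
where the infimum runs over all $\beta_i\in L_2([0,1])$ and all measurable $g$. A network whose first weight matrix has rank at most $r$ has excess risk at least $\Delta_r(F_0)^2$, whatever its other layers are.

**Assumption A1.** For some $C_\epsilon\ge1$, $\mathbb E(e^{t\epsilon}\mid X)\le e^{C_\epsilon t^2/2}$ for all $t\in\mathbb R$. Moreover, $\mathrm{Var}(\epsilon\mid X)=\sigma^2$ is an unknown constant.

**Assumption A2.** For some $C_\xi\ge2$, $\mathbb P(|b^\top Z|>t|b|)\le2e^{-t^2/C_\xi^2}$ for all $b\in\ell_2$ and $t>0$.

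Assumption A1 adds constant variance to the noise condition of Liu and Chatla (2026). Assumption A2 is a joint version of their coordinatewise tail condition. Their assumptions imply it when the coefficients are independent or jointly Gaussian. The law of $X$ is otherwise unknown and may be discrete.

Our lower bounds use the *Gaussian model*, in which $\epsilon,Z_1,Z_2,\dots$ are independent $N(0,1)$ variables.

### 2.2 Corrected Residual Variance

Assume $d<4p$ and set
$$\rho_n^2=n^{-\frac{4s}{4s+1}}+n^{-\frac{4p}{4p+d+1/s}}. \tag{2.1}$$
Then $\rho_n\le n^{-1/4}$ for large $n$. Choose $\rho\in[\rho_n,n^{-1/4}]$ and put $N=\lceil n\rho^2\rceil$. Except in Remark 1, we take $\rho=\rho_n$. Fix $1\le r\le d$.

**Wavelets.** Let $\{\psi_{j\lambda}\}_{j\ge0}$ be a compactly supported $C^2$ tensor-product wavelet basis on $\mathbb R^r$ with $p$ vanishing moments. We include the scaling functions in level $0$ and omit the normalizing factor $2^{jr/2}$. We use three standard facts (Giné and Nickl, 2016, Chapter 4):

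- Derivatives of $\psi_{j\lambda}$ of order $i\le2$ are $O(2^{ij})$.
- Each point lies in boundedly many supports per level.
- Each link in $\mathcal M_r$ has a uniformly convergent expansion with coefficients $|c_{j\lambda}|\le C_\psi R2^{-jp}$.

Retain the wavelets with $2^j\le\rho^{-1/p}$ whose supports meet $[-\log n,\log n]^r$. Call a retained level *coarse* if $2^{jd}\le N$, and *fine* otherwise. For each retained level define
$$K_j=(2^{j(p-1)}\rho)^{-1/s}.$$
Rows of $B$ beyond $K_j$ change level $j$ of the regression functional only by order $\rho$. In particular, $K_0=\rho^{-1/s}$.

**Candidates.** A candidate is a pair $\theta=(h_\theta,A)$. The function $h_\theta$ is a combination of coarse wavelets whose coefficients satisfy $2^{jp}c_{j\lambda}\in n^{-1}\mathbb Z\cap[-C_\psi R,C_\psi R]$. The matrix $A=\Pi_NA$ has $r$ columns, entries in $n^{-1}\mathbb Z$, and $\|A\|_s\le R$. Denote the finite set of candidates by $\Theta_r$.

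**Ridge regressions.** For a fine level $j$, let $A_j=\Pi_{K_j}A$. Let $\mathcal K=\{N,2N,4N,\dots\}\cap[1,K_0)$, which may be empty. For $K\in\mathcal K$, let $h_{\theta,K}$ keep the levels of $h_\theta$ with $K_j\ge K$, and put
$$v_K(z)=\nabla h_{\theta,K}\big((\Pi_{K_0/K}A)^\top z\big).$$

The linear parameter is $a=(c,T)$. Here $c$ collects the fine wavelet coefficients, and $T=\sum_{K\in\mathcal K}T_K$, where $T_K$ has $r$ columns and is supported on the rows $K<k\le2K$. Define
$$G_{\theta,a}(z)=h_\theta(A^\top z)+\sum_{j\text{ fine}}\sum_\lambda c_{j\lambda}\psi_{j\lambda}(A_j^\top z)+\sum_{K\in\mathcal K}v_K(z)^\top T_K^\top z. \tag{2.2}$$

Let $\mathcal N_{j\lambda}$ be the set of points within distance $2^{-j}\log n$ of the support of $\psi_{j\lambda}$. The penalty is
$$J_\theta(a)=\|T\|_s^2+\sum_{j\text{ fine}}\sum_\lambda4^{jp}w_{j\lambda}c_{j\lambda}^2,\qquad w_{j\lambda}=2^{-jd}+\mathbb P_n(A_j^\top Z\in\mathcal N_{j\lambda}),$$
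where $\mathbb P_n$ is the empirical measure. For a response vector $y$, set
$$L_\theta(y)=\min_a\big\{\|y-G_{\theta,a}\|_n^2+\rho^2J_\theta(a)\big\},$$
and let $S_\theta$ be the hat matrix of this ridge regression. The *corrected residual variance* is
$$V_r=\min_{\theta\in\Theta_r}\frac{L_\theta(Y)}{1-\mathrm{tr}(S_\theta)/n}. \tag{2.3}$$
For $r=0$, the candidates are the constants in $n^{-1}\mathbb Z\cap[-R,R]$, there is no linear parameter, and $S_\theta=0$.

Unless stated otherwise, constants and the meaning of "large $n$" depend only on $d,p,s,R,C_\epsilon,C_\xi$, the wavelets, and the exponent $\kappa$ below.

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold and $d<4p$. For every sufficiently large constant $\kappa$ there is a constant $\kappa'$ with the following property. Put $\tau=\rho^2(\log n)^\kappa$. For large $n$ and every $F_0$ with $|F_0|\le R$, with probability at least $1-1/n$, both statements below hold for all $0\le r\le d$.*

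*(i) If $F_0\in\mathcal M_r$, then $\big|V_r-\|\epsilon\|_n^2\big|\le\tau/2$.*

*(ii) If $\Delta_r(F_0)^2\ge\rho^2(\log n)^{\kappa'}$, then $V_r-\|\epsilon\|_n^2>2\tau$.*

Theorem 1 centers $V_r$ at the realized noise level, which differs from $\sigma^2$ by order $n^{-1/2}$. This larger fluctuation cancels when two residual variances are subtracted. Both applications rest on that cancellation.

## 3 Application I – Number of Indices

For $0\le r<d$, consider
$$H_0:F_0\in\mathcal M_r\qquad\text{against}\qquad H_1:F_0\in\mathcal M_d,\ \ \Delta_r(F_0)\ge\delta. \tag{3.1}$$
The alternative says that every bottleneck of rank $r$ loses at least $\delta^2$ in prediction. Define
$$\widehat d=\min\{r:V_r-V_d\le\tau\}.$$

**Theorem 2.** *Suppose that Assumptions A1 and A2 hold, $d<4p$, and $F_0\in\mathcal M_d$. For large $n$, with probability at least $1-1/n$,*
$$\widehat d\le\min\{r:F_0\in\mathcal M_r\}\qquad\text{and}\qquad\Delta_{\widehat d}(F_0)^2<\rho_n^2(\log n)^{\kappa'}.$$
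*Consequently, if $\delta^2\ge\rho_n^2(\log n)^{\kappa'}$, the test of (3.1) that rejects when $\widehat d>r$ has both error probabilities at most $1/n$.*

**Theorem 3.** *Consider the Gaussian model, with any $p,d\ge1$ and $\rho_n$ given by (2.1). For every $0\le r<d$ and $\eta>0$ there is $c>0$ such that the following holds for large $n$. If $\delta^2\le c\min(\rho_n^2,n^{-1/2})$, then the maximal type I and type II errors of any test of (3.1) sum to at least $1-\eta$.*

For $d<4p$, the two theorems identify the minimax squared separation as $\rho_n^2$, up to logarithms. The rate does not depend on $r$. Its second term dominates when $p<ds+1$.

The following count explains the exponent. A link oscillating at frequency $\omega$ has amplitude $\omega^{-p}$ and about $\omega^d$ free coefficients. Moving an index by much more than $1/\omega$ makes the resulting functional nearly orthogonal to the original one. The Sobolev ball contains about $\exp(\omega^{1/s})$ such positions. Scanning them with chi-squared statistics costs $\sqrt{\omega^{d+1/s}}/n$, and equating this cost with $\omega^{-2p}$ gives the second term of (2.1).

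**Remark 1 (Role of the condition $d<4p$).** Suppose that $\sigma^2$ is known and $r<4p$. Apply Theorem 1 with $d$ replaced by $\max(r,1)$ and with $\rho=n^{-1/4}$. Since $\|\epsilon\|_n^2-\sigma^2=O_{\mathbb P}(n^{-1/2})$, rejecting when $V_r-\sigma^2>\tau$ has vanishing type I error. It detects every $F_0$ with $|F_0|\le R$ and $\Delta_r(F_0)^2\ge n^{-1/2}(\log n)^{\kappa'}$. By Theorem 3, the known-variance rate for $r<4p\le d$ is therefore $n^{-1/2}$, up to logarithms.

Many tests for functional covariates have a quadratic U-statistic as their leading term; see, for example, Delsol et al. (2011). Such statistics cannot take advantage of the index structure. For a symmetric square-integrable kernel $W$, which may depend on $n$, write
$$U_F=\sum_{i\ne j}W(X_i,X_j)\{F(X_i)+\epsilon_i\}\{F(X_j)+\epsilon_j\}.$$

**Proposition 1.** *In the Gaussian model, for large $n$ and every such $W$, there is $F\in\mathcal M_1$ with*
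$$\Delta_0(F)^2\ge c(\log n)^{-p(2s+1)}\qquad\text{and}\qquad\mathbb E(U_F-U_0)^2\le C(\log n)^{-p(2s+1)}\,\mathrm{Var}(U_0).$$
*The constants do not depend on $W$.*

An alternative of logarithmic size can thus move the statistic by a vanishing fraction of its null standard deviation.

## 4 Application II – Excess Risk and Confidence Balls

Let $\widehat F$ be any predictor fitted on an independent sample and clipped to $[-R,R]$, such as a bottleneck network. It need not minimize a training loss. We estimate its excess risk $\mathcal E(\widehat F)=\|\widehat F-F_0\|^2$ by
$$\widehat{\mathcal E}=\|Y-\widehat F\|_n^2-V_d .$$

**Theorem 4.** *Let $d<4p$.*

*(i) Suppose that Assumptions A1 and A2 hold and $F_0\in\mathcal M_d$. For large $n$, with probability at least $1-2/n$,*
$$\big|\widehat{\mathcal E}-\mathcal E(\widehat F)\big|\le\tau+C\sqrt{\mathcal E(\widehat F)\log(n)/n}$$
*and*
$$\mathcal E(\widehat F)\le2(\widehat{\mathcal E}+\tau)\le3\,\mathcal E(\widehat F)+4\tau .$$
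*In particular, the ball with center $\widehat F$ and squared radius $2(\widehat{\mathcal E}+\tau)$ contains $F_0$.*

*(ii) In the Gaussian model, let a confidence set have coverage at least $1-\alpha$ throughout $\mathcal M_d$. Let $F_0(z)=h^0(z_1,\dots,z_{d-1})$, where the derivatives of $h^0$ of orders $0,\dots,p$ are bounded by a sufficiently small constant $c_0$. For every $\eta>0$ there is $c>0$ such that, for large $n$, the set has diameter at least $c\rho_n$ with probability at least $1-2\alpha-\eta$ under $F_0$.*

Because $d+1/s<2d$, the threshold $\tau$ is polynomially smaller than $e_n(d)$. An excess risk of the order (1.1) can therefore be estimated with vanishing relative error.

Call confidence balls *adaptive between $\mathcal M_r$ and $\mathcal M_d$* if they have two properties, uniformly under Assumptions A1 and A2. First, their coverage over $\mathcal M_d$ is at least $1-\alpha$ for large $n$, where $\alpha\in(0,1/2)$ is fixed. Second, for $k\in\{r,d\}$, their squared radius on $\mathcal M_k$ is at most $e_n(k)$ times a power of $\log n$, with probability tending to one.

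**Corollary 1.** *Let $1\le r<d<4p$. Such balls exist if and only if*
$$d+1/s\le2\max(r,\,p/s).$$

For example, adaptation between one and two indices is possible exactly when $p\ge s+1/2$. The classical rate $n^{-4p/(4p+2)}$ would suggest that it is always possible.

## 5 Conclusion and Limitations

For $d<4p$, we have determined up to logarithms the rates for testing the number of functional indices and for confidence balls around a fitted predictor. In both problems, an unknown index function raises the effective dimension of the link from $d$ to $d+1/s$.

The results have four main limitations. First, the minimization in (2.3) is exhaustive, so we make no claim of computational efficiency. Second, the procedure uses the bounds $p,s,R$, and we have not optimized the logarithmic powers. Third, the curves are fully observed and the noise has constant variance. Fourth, we do not determine the rate for $d\ge4p$ with unknown variance. In that range, roughness of the design may matter, as it does for variance estimation with vector covariates (Aronow and Lopatto, 2026; Dobriban et al., 2026).

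## A Technical Proofs

In this appendix, $x\lesssim y$ means $x\le C(\log n)^Cy$ for a constant $C$. The letters $c$ and $C$ alone contain no logarithms. We always take $n$ large.

### A.1 Preliminary Lemmas

**Lemma 1.** *Under Assumption A1, let $M$ be an $n\times n$ matrix depending only on the covariates. Conditionally on them, with probability at least $1-2e^{-y}$,*
$$|\epsilon^\top M\epsilon-\sigma^2\mathrm{tr}M|\le C\big(|M|\sqrt y+\|M\|_{\rm op}\,y\big).$$

*Proof.* This is the Hanson–Wright inequality; see Rudelson and Vershynin (2013, Theorem 1.1). □

**Lemma 2.** *Let $\ell(x)=x^2/(1+x^2)$. Let $f$ be a fixed function and $\Phi$ a fixed vector-valued map with $\sup_z|\Phi(z)|\le M$. For $y\ge1$, with probability at least $1-e^{-y}$, every vector $a$ with $|a|\le1$ satisfies*
$$\mathbb E\,\ell\big(f(Z)-a^\top\Phi(Z)\big)\le2\|f-a^\top\Phi\|_n^2+C\,\frac{M^2\log^3n+y}{n}.$$

*Proof.* The loss $\ell$ takes values in $[0,1]$ and satisfies $|\ell''|\le2$. For such a loss, Theorem 1 of Srebro et al. (2010) bounds the population loss by twice the empirical loss plus $C(\mathfrak R_n^2\log^3n+y/n)$, uniformly over the class. Here $\mathfrak R_n$ is the worst-case Rademacher complexity. Now use $\mathfrak R_n\le M/\sqrt n$ and $\ell(x)\le x^2$. □

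**Lemma 3.** *In the Gaussian model, let $F$ be a smooth bounded function, with bounded derivatives, of the projection of $Z$ onto a subspace $\mathcal V\subset\ell_2$ of dimension $r+1$. Then, with the convention $0/0=0$,*
$$\Delta_r(F)^2\ge\inf_{e\in\mathcal V,\ |e|=1}\frac{\|\partial_eF\|^4}{\|\partial_eF\|^2+\|\partial_e^2F\|^2}.$$

*Proof.* Given $b_1,\dots,b_r\in\ell_2$, choose a unit vector $e\in\mathcal V$ orthogonal to all of them. Each $b_i^\top Z$ is then a function of $Z^\perp=Z-(e^\top Z)e$, which is independent of $e^\top Z$.

Expand $F=\sum_kF_k(Z^\perp)H_k(e^\top Z)$ in orthonormal Hermite polynomials, and put $a_k=\|F_k\|^2$. The squared distance from $F$ to any function of $Z^\perp$ is at least $\sum_{k\ge1}a_k$. Also,
$$\|\partial_eF\|^2=\sum_kka_k,\qquad\|\partial_eF\|^2+\|\partial_e^2F\|^2=\sum_kk^2a_k.$$
The Cauchy–Schwarz inequality gives the claim. □

### A.2 Proofs of Results in Section 2

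Divide each regressor in (2.2) by the square root of its penalty weight. Let $\Phi_\theta$ be the resulting $n\times m$ design matrix, and let $f_\theta$ be the vector of sample values of $h_\theta(A^\top z)$. The ridge formula gives
$$I-S_\theta=\Big(I+\frac{\Phi_\theta\Phi_\theta^\top}{n\rho^2}\Big)^{-1},\qquad L_\theta(y)=\frac1n(y-f_\theta)^\top(I-S_\theta)(y-f_\theta). \tag{A.1}$$
The columns of $\Phi_\theta$ form $O(\log n)$ blocks, one for each fine level and one for each $K\in\mathcal K$.

**Lemma 4.** *The following statements hold.*

*(i) Every retained level satisfies $1\le K_j\le N^22^{-jd}$ and $K_j^{-s}\le2^{-j}$. If $p=1$, then $\mathcal K$ is empty.*

*(ii) $\log|\Theta_r|\lesssim N$. Each block has an associated number $H\in[1,N]$ such that the block has $\lesssim N^2/H$ columns and, given the covariates, depends on a fixed set of $\lesssim H$ entries of $\theta$.*

*(iii) $m\lesssim N^2$ and $m\le n/2$.*

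*Proof.* Since $\rho\ge\rho_n$,
$$\rho^{-1/s}\le N^2,\qquad\rho^{-(d+1/s)/p}\le N^2. \tag{A.2}$$
The function $x\mapsto x^d(x^{p-1}\rho)^{-1/s}$ is monotone. Its values at $x=1$ and $x=\rho^{-1/p}$ are the two left-hand sides in (A.2). Hence $2^{jd}K_j\le N^2$. From $2^{jp}\rho\le1$ we obtain $K_j^{-s}\le2^{-j}\le1$. If $p=1$, then $K_0^2\le\rho^{-(d+1/s)}\le N^2$, so $\mathcal K$ is empty. This proves (i).

Level $j$ contains $\lesssim2^{jd}$ retained wavelets. Thus $\theta$ has $\lesssim N$ entries, each with at most $Cn$ possible values.

A fine block, including its weights, depends only on $A_j$. We take $H=K_j$, which is at most $N$ because $2^{jd}>N$.

A block $K\in\mathcal K$ has $rK$ columns. It involves only levels with $2^{jd}\le N^2/K_j\le N^2/K$, and only rows $k\le K_0/K\le N^2/K$. We take $H=N^2/K$. This proves (ii), which also gives $m\lesssim N^2$.

Finally, $m\lesssim\rho^{-d/p}+K_0$. We have $N^2\le4n$, so $\rho^{-d/p}\le4n\rho^{1/(ps)}$ by (A.2). Also $K_0\le\sqrt n$. Hence $m=o(n)$. □

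**Lemma 5.** *Let $V_\theta$ denote the ratio in (2.3). There is a deterministic $\zeta\lesssim\rho^2$ such that, with probability $1-O(n^{-2})$, all $\theta\in\Theta_r$ satisfy*
$$\tfrac12L_\theta(F_0)-\zeta\le V_\theta-\|\epsilon\|_n^2\le3L_\theta(F_0)+\zeta .$$

*Proof.* Condition on the covariates and put $t_\theta=\mathrm{tr}(S_\theta)/n\le m/n\le1/2$. By (A.1),
$$\begin{aligned}(1-t_\theta)(V_\theta-\|\epsilon\|_n^2)={}&L_\theta(F_0)+\frac2n\epsilon^\top(I-S_\theta)(F_0-f_\theta)\\&-\frac1n\big(\epsilon^\top S_\theta\epsilon-\sigma^2\mathrm{tr}S_\theta\big)+t_\theta(\|\epsilon\|_n^2-\sigma^2).\end{aligned}\tag{A.3}$$
We bound the last three terms.

**Step 1.** Since $(I-S_\theta)^2\preceq I-S_\theta$, the linear term is sub-Gaussian with variance proxy $CL_\theta(F_0)/n$. A union bound shows that, for all $\theta$, its absolute value is at most
$$\tfrac12L_\theta(F_0)+C(\log|\Theta_r|+\log n)/n.$$
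The second summand is $\lesssim N/n\lesssim\rho^2$.

**Step 2.** Order the blocks so that their numbers $H_1\le H_2\le\cdots$ increase. Let $S_\theta^{(b)}$ be defined by (A.1) using only the first $b$ blocks, with $S_\theta^{(0)}=0$. Put $M_{\theta,b}=S_\theta^{(b)}-S_\theta^{(b-1)}$.

Monotonicity of the matrix inverse gives $0\preceq M_{\theta,b}\preceq I$. The resolvent identity bounds its rank by the number of columns of block $b$. Therefore $|M_{\theta,b}|^2\lesssim N^2/H_b$.

The matrix $M_{\theta,b}$ depends on $\lesssim H_1+\dots+H_b\lesssim H_b$ entries of $\theta$. The logarithm of the number of its possible values is thus $\lesssim H_b$. Lemma 1 and a union bound give, for all $\theta$ and $b$,
$$|\epsilon^\top M_{\theta,b}\epsilon-\sigma^2\mathrm{tr}M_{\theta,b}|\lesssim\sqrt{(N^2/H_b)H_b}+H_b\le2N.$$
Summing over $b$ shows that the third term in (A.3) is $\lesssim\rho^2$ in absolute value.

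**Step 3.** Lemma 1 gives $|\|\epsilon\|_n^2-\sigma^2|\lesssim n^{-1/2}$. The last term is therefore $\lesssim mn^{-3/2}\le\sqrt m/n\lesssim\rho^2$.

Dividing (A.3) by $1-t_\theta\in[1/2,1]$ completes the proof. □

The function $G_{\theta,a}$ need not have $r$ indices. We compare it with the exact $r$-index functional
$$F_{\theta,a}(z)=\Big(h_\theta+\sum_{j\text{ fine}}\sum_\lambda c_{j\lambda}\psi_{j\lambda}\Big)\big((A+T)^\top z\big).$$

**Lemma 6.** *Fix $\theta$ and $a=(c,T)$ with $\|T\|_s\lesssim1$. With probability at least $1-n^{-3}$,*
$$|G_{\theta,a}(Z)-F_{\theta,a}(Z)|^2\lesssim\rho^2\Big(1+\sum_{j\text{ fine}}\sum_\lambda4^{jp}c_{j\lambda}^2\,\mathbf 1\{A_j^\top Z\in\mathcal N_{j\lambda}\}\Big).$$

*Proof.* By Assumption A2, with the stated probability we have $|M^\top Z|\le C|M|\sqrt{\log n}$ for each of the $O(\log n)$ matrices
$$M\in\{T,\ T_K,\ A-A_j,\ A-\Pi_{K_0/K}A\}.$$
We work on this event.

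**Step 1: coarse levels.** If $\mathcal K$ is empty, then $T=0$ and the coarse parts agree. Otherwise $p\ge2$, so the first two derivatives of $h_\theta$ and $h_{\theta,K}$ are $\lesssim1$. Taylor's formula and (A.2) give
$$\big|h_\theta((A+T)^\top Z)-h_\theta(A^\top Z)-\nabla h_\theta(A^\top Z)^\top T^\top Z\big|\lesssim|T|^2\lesssim N^{-2s}\le\rho.$$
A level omitted from $h_{\theta,K}$ has $K_j<K$, which means $2^{-j(p-1)}<\rho K^s$. Hence
$$|\nabla h_\theta(A^\top Z)-v_K(Z)|\lesssim\rho K^s+(K_0/K)^{-s}=2\rho K^s.$$
Since $|T_K^\top Z|\lesssim K^{-s}$, replacing the gradient by $v_K$ costs $\lesssim\rho$ per block.

**Step 2: fine levels.** At level $j$, the arguments of the wavelets in $F_{\theta,a}$ and $G_{\theta,a}$ differ by $D_j=(A-A_j+T)^\top Z$. We have
$$|D_j|\le C\sqrt{\log n}\,\big(RK_j^{-s}+N^{-s}\|T\|_s\big).$$
Because $K_j\le N$, this is $\lesssim K_j^{-s}=2^{j(p-1)}\rho$.

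Moreover, $K_j^{-s}\le2^{-j}$, and (A.2) gives $N^{-s}\le2^{-j}\rho^{(ds-1)/(2p)}$. As $ds>1$, it follows that $|D_j|\le2^{-j}\log n$.

Thus only terms with $A_j^\top Z\in\mathcal N_{j\lambda}$ contribute to the difference. Each contributes at most $C2^j|c_{j\lambda}||D_j|\lesssim\rho\,2^{jp}|c_{j\lambda}|$. There are $\lesssim1$ such terms, so the Cauchy–Schwarz inequality proves the lemma. □

**Proof of Theorem 1.** We treat a fixed $r$. Every exceptional event below has probability $O(n^{-2})$, so a union bound covers all $r\le d$. For $r=0$, the same argument applies with no regressors.

**Step 1: statement (i).** Write $F_0(z)=h(B^\top z)$. Obtain $\theta$ by rounding the coarse coefficients of $h$ and the entries of $\Pi_NB$ toward zero. Let $c$ be the fine coefficients of $h$, and let $T$ consist of the rows of $B$ in the blocks $K\in\mathcal K$. Since $\sum_\lambda w_{j\lambda}\lesssim1$ at each level, $J_\theta(a)\lesssim1$.

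On $[-\log n,\log n]^r$, the link of $F_{\theta,a}$ differs from $h$ by at most $C(\rho+1/n)$. Also,
$$|B-A-T|\le RK_0^{-s}+\sqrt{dN}/n\le C\rho .$$
By Assumption A2, at all sample points $(A+T)^\top Z$ lies in this cube and $|(B-A-T)^\top Z|\lesssim\rho$. Since $h$ is Lipschitz, $\|F_0-F_{\theta,a}\|_n\lesssim\rho$.

Applying Lemma 6 at each sample point gives $\|F_{\theta,a}-G_{\theta,a}\|_n\lesssim\rho$. Hence $L_\theta(F_0)\lesssim\rho^2$. Lemma 5 and the nonnegativity of every $L_\theta(F_0)$ yield $|V_r-\|\epsilon\|_n^2|\lesssim\rho^2$. This proves (i) for sufficiently large $\kappa$.

**Step 2: a consequence of a small residual variance.** From now on, hidden logarithmic powers may depend on $\kappa$. Suppose that $V_r-\|\epsilon\|_n^2\le2\tau$. By Lemma 5, there are $\theta$ and $a$ with
$$\|F_0-G_{\theta,a}\|_n\le x\rho,\qquad J_\theta(a)\le x^2, \tag{A.4}$$
where $x$ is a fixed power of $\log n$. We show that this forces $\Delta_r(F_0)\lesssim\rho$, which proves (ii).

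**Step 3: passage to the population.** Let $\mathcal Z=\{z:\sum_kk^{-2s}z_k^2\le\log^2n\}$. The sum is sub-exponential by Assumption A2, so $\mathbb P(Z\notin\mathcal Z)\le n^{-3}$. We may assume that all sample points lie in $\mathcal Z$.

Because $w_{j\lambda}\ge2^{-jd}$, the parameter in (A.4) belongs to the nonrandom ellipsoid
$$\|T\|_s^2+\sum_{j,\lambda}2^{j(2p-d)}c_{j\lambda}^2\le x^2.$$
Rescale this ellipsoid to the unit ball, and set the regressors to zero outside $\mathcal Z$. The resulting feature map has squared norm
$$\lesssim1+\max_j2^{j(d-2p)}\lesssim1+\rho^{2-d/p}\lesssim n\rho^2 .$$
For each $\theta$, apply Lemma 2 with $f=F_0-h_\theta(A^\top\cdot)$ and $y=\log|\Theta_r|+2\log n\lesssim N$. After a union bound, every pair satisfying (A.4) has
$$\mathbb E\,\ell(F_0-G_{\theta,a})\lesssim\rho^2. \tag{A.5}$$
Here and below, the expectation is over a new covariate.

**Step 4: return to an exact index model.** At a fine level $j$, the logarithm of the number of pairs $(\lambda,A_j)$ is $\lesssim K_j$. Bernstein's inequality therefore gives, uniformly,
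$$\mathbb P(A_j^\top Z\in\mathcal N_{j\lambda})\lesssim\mathbb P_n(A_j^\top Z\in\mathcal N_{j\lambda})+K_j/n\lesssim w_{j\lambda}.$$
The last bound uses $2^{jd}K_j\le N^2\le4n$.

Apply Lemma 6 conditionally on the sample. Since $\ell(u)\le\min(1,u^2)$,
$$\mathbb E\,\ell(G_{\theta,a}-F_{\theta,a})\lesssim n^{-3}+\rho^2\{1+J_\theta(a)\}\lesssim\rho^2 .$$
The function $\sqrt\ell$ is subadditive, so (A.5) gives $\mathbb E\,\ell(F_0-F_{\theta,a})\lesssim\rho^2$.

Clipping $F_{\theta,a}$ to $[-R,R]$ leaves it a function of $r$ indices. Therefore
$$\Delta_r(F_0)^2\le\mathbb E\min\{4R^2,(F_0-F_{\theta,a})^2\}\le(1+4R^2)\,\mathbb E\,\ell(F_0-F_{\theta,a})\lesssim\rho^2.\qquad\square$$

### A.3 Proofs of Results in Section 3

**Proof of Theorem 2.** Work on the event of Theorem 1. If $F_0\in\mathcal M_r$, statement (i) for $r$ and $d$ gives $V_r-V_d\le\tau$, so $\widehat d\le r$. By the definition of $\widehat d$, we have $V_{\widehat d}-\|\epsilon\|_n^2\le3\tau/2$. Statement (ii) then gives the bound on $\Delta_{\widehat d}(F_0)$. The claim about the test follows because $\Delta_r$ is nonincreasing in $r$. □

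Let $\mathcal M^0$ denote the set of functionals $h^0(z_1,\dots,z_{d-1})$ in Theorem 4(ii). Put
$$\gamma_1=n^{-\frac{2s}{4s+1}},\qquad\gamma_2=\min\big(n^{-\frac{2p}{4p+d+1/s}},\,n^{-1/4}\big).$$

**Lemma 7.** *Consider the Gaussian model and fix $\eta>0$. There are $c>0$ and finitely supported priors $\pi_1,\pi_2$ on functionals $f$ such that, for $i=1,2$, the following hold.*

*(a) For every $F^0\in\mathcal M^0$ and every $f$ in the support of $\pi_i$, we have $F^0+f\in\mathcal M_d$ and $\|f\|\ge c\gamma_i$.*

*(b) The law of the sample under $F^0$ and its $\pi_i$-mixture under $F^0+f$ are within total variation distance $\eta$.*

*(c) For each $r<d$, some $F^0\in\mathcal M^0\cap\mathcal M_r$ satisfies $\Delta_r(F^0+f)\ge c\gamma_i$ throughout the support of $\pi_i$.*

*Proof.* Let $f,f'$ be independent draws from a prior with $|f|\le1$. The Gaussian likelihood ratio and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give
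$$1+\chi^2=\mathbb E_{f,f'}\big(\mathbb E_Ze^{f(Z)f'(Z)}\big)^n\le\mathbb E_{f,f'}\exp\big(n\langle f,f'\rangle+n\|ff'\|^2\big). \tag{A.6}$$
For (b), it suffices to make the right-hand side close to one.

In both constructions, the index matrix has bounded $\|\cdot\|_s$ norm. The derivatives of the link up to order $p$ are at most $c_0+Cc_1$, where $c_1$ is a small constant. Rescaling the indices by a constant therefore gives $F^0+f\in\mathcal M_d$ when $c_0$ and $c_1$ are small enough.

**Step 1: the first prior.** Let $K=\lceil n^{2/(4s+1)}\rceil$. Take $t_k=\pm K^{-s-1/2}$ for $K<k\le2K$, with independent fair signs, and $t_k=0$ otherwise. Put $f(z)=c_1\sin(t^\top z)$. Then $\|t\|_s\le2^s$ and $\|f\|\ge c|t|=cK^{-s}$, which proves (a).

We have
$$\langle f,f'\rangle=c_1^2e^{-|t|^2}\sinh(t^\top t'),\qquad\|ff'\|^2\le3|t|^4.$$
Since $n|t|^4\to0$, (A.6) is at most
$$(1+o(1))\exp(c_1^4n^2K^{-4s-1}/2)\le(1+o(1))e^{c_1^4/2}.$$
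This proves (b) for small $c_1$.

For (c), take $F^0=(c_0/d)\sum_{i\le r}\cos z_i$ and $F=F^0+f$. Let $e_1,e_2,\dots$ be the coordinate vectors. For a unit vector $e=\sum_{i\le r}x_ie_i+x_0t/|t|$, put $y=\sum_{1\le i\le r}x_i^2+x_0^2|t|^2\in[|t|^2,1]$. Independence gives $cy\le\|\partial_eF\|^2\le Cy$, and direct differentiation gives $|\partial_e^2F|\le Cy$. By Lemma 3, $\Delta_r(F)^2\ge c|t|^2$.

**Step 2: the second prior.** Let
$$\omega=\big\lceil\max\big(n^{2/(4p+d+1/s)},\,n^{1/(4p)}\big)\big\rceil,\qquad K=\lfloor\omega^{1/s}\rfloor .$$
Take $t_{d+k}=\pm k^{-s}K^{-1/2}$ for $1\le k\le K$, with independent fair signs, and set the other entries to zero. Then $\|t\|_s\le(d+1)^s$ and $|t|\le1/2$.

Choose $\phi_0\in C_c^\infty((0,1)^d)$ such that $\phi=\partial_d\phi_0$ satisfies $0<\|\phi\|_\infty\le1$. With further independent fair signs $\vartheta_\lambda$, define
$$u_t(z)=(z_1,\dots,z_{d-1},\,z_d+t^\top z),\qquad f(z)=c_1\omega^{-p}\sum_{\lambda\in\{0,\dots,\omega-1\}^d}\vartheta_\lambda\,\phi(\omega u_t(z)-\lambda).$$

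The bumps have disjoint supports, and the density of $u_t(Z)$ is bounded below on $[0,1]^d$. Hence $\|f\|\ge c\omega^{-p}\ge c'\gamma_2$, which proves (a).

The columns of the index matrix are orthogonal, with norms in $[1,2]$. The matrix $\int\nabla\phi\nabla\phi^\top$ is positive definite because $\phi$ is nonzero and compactly supported. Every unit vector $e$ in the index space therefore satisfies
$$c\,\omega^{1-p}\le\|\partial_ef\|\le C\omega^{1-p},\qquad\|\partial_e^2f\|\le C\omega^{2-p}.$$
Lemma 3 gives $\Delta_r(f)\ge\Delta_{d-1}(f)\ge c\omega^{-p}$. This proves (c) with $F^0=0$.

**Step 3: overlap of two alternatives.** Fix $t,t'$, and put $D=|t-t'|$ and $\Gamma=\min\{1,(\omega D)^{-2}\}$. For a coefficient vector $x$, let $g_x=\sum_\lambda x_\lambda\phi(\omega\,\cdot-\lambda)$. Fourier inversion gives
$$\mathbb E\,g_x(u_t(Z))g_{x'}(u_{t'}(Z))=\frac1{(2\pi)^{2d}}\iint\widehat g_x(\nu)\widehat g_{x'}(\nu')\,e^{-(|\nu+\nu'|^2+|\nu_dt+\nu_d't'|^2)/2}\,d\nu\,d\nu'.$$
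Since $|t'|\le1/2$, we have $D|\nu_d|\le|\nu_dt+\nu_d't'|+|\nu+\nu'|/2$. The exponential factor is consequently at most $e^{-|\nu+\nu'|^2/4}e^{-D^2\nu_d^2/4}$. Young's convolution inequality bounds the absolute value of the integral by
$$C\,\|e^{-D^2\nu_d^2/4}\widehat g_x\|_{L_2(\mathbb R^d)}\,\|\widehat g_{x'}\|_{L_2(\mathbb R^d)}.$$

Now $g_x=\omega^{-1}\partial_dg_x^0$, where $g_x^0=\sum_\lambda x_\lambda\phi_0(\omega\,\cdot-\lambda)$. Both $g_x$ and $g_x^0$ have $L_2(\mathbb R^d)$ norm at most $C\omega^{-d/2}|x|$. Using $|\nu_d|e^{-D^2\nu_d^2/4}\le C/D$, we obtain
$$\big|\mathbb E\,g_x(u_t(Z))g_{x'}(u_{t'}(Z))\big|\le C\omega^{-d}\,\Gamma^{1/2}|x||x'|.$$

Given $t,t',\vartheta'$, the inner product $\langle f,f'\rangle$ is thus a linear form in $\vartheta$ whose coefficient vector has norm at most $Cc_1^2\omega^{-2p-d/2}\Gamma^{1/2}$. Averaging over $\vartheta$ gives
$$\mathbb E_\vartheta e^{n\langle f,f'\rangle}\le\exp(Cc_1^4n^2\omega^{-4p-d}\Gamma)\le\exp(C'c_1^4K\Gamma). \tag{A.7}$$

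**Step 4: averaging over the index.** Let $1\le L\le K$ be an integer. By Hoeffding's inequality, with probability at least $1-e^{-L/8}$, at least $L/4$ of the first $L$ signs of $t$ and $t'$ differ. In that case $D^2\ge L^{1-2s}/K$, and
$$(\omega D)^2\ge(K/L)^{2s-1}\ge K/L.$$
Hence $\mathbb P(K\Gamma>L)\le e^{-L/8}$. This also holds for $L>K$, since $\Gamma\le1$.

The expectation of the right-hand side of (A.7) therefore tends to one as $c_1\to0$, uniformly in $n$. Finally, $n\|ff'\|^2\le c_1^4n\omega^{-4p}\le c_1^4$. Inequality (A.6) now proves (b). □

**Proof of Theorem 3.** Use the prior in Lemma 7 with the larger $\gamma_i$, and note that $\max(\gamma_1^2,\gamma_2^2)\ge\frac12\min(\rho_n^2,n^{-1/2})$. By (a) and (c), $F^0$ belongs to the null and every $F^0+f$ belongs to the alternative. By (b), the two errors sum to at least $1-\eta$. □

**Proof of Proposition 1.** Let $K=\lceil3\log n\rceil$ and $a=cK^{-p(s+1/2)}$. For $v\in\{-2,2\}^K$, put $F_v(z)=a\sin(v^\top z)$. Since $\|v\|_s\le2K^{s+1/2}$, we have $F_v\in\mathcal M_1$ for small $c$. Also $\Delta_0(F_v)^2=\mathrm{Var}(F_v)\ge a^2/4$.

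The Gram matrix of the functions $e^{iv^\top Z}$ is the $K$-fold tensor power of a $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $e^{-8}$. For every $g$, it follows that
$$2^{-K}\sum_v\langle g,F_v\rangle^2\le a^2\Big(\frac{1+e^{-8}}2\Big)^K\|g\|^2\le a^2n^{-2}\|g\|^2.$$
Apply this to $g=W(x,\cdot)$ and integrate over $x$. Some $F=F_v$ then satisfies $\|WF\|^2\le a^2n^{-2}\|W\|^2$, where $WF(x)=\mathbb E\,W(x,X)F(X)$ and $\|W\|^2=\mathbb E\,W(X_1,X_2)^2$.

The difference $U_F-U_0$ is a U-statistic. Its kernel has mean $\langle F,WF\rangle$, first conditional mean $WF(X)\{F(X)+\epsilon\}$, and second moment at most $Ca^2\|W\|^2$. Hoeffding's decomposition gives
$$\mathbb E(U_F-U_0)^2\le C\big(n^4a^2\|WF\|^2+n^3\|WF\|^2+n^2a^2\|W\|^2\big)\le Ca^2n^2\|W\|^2.$$
Since $\mathrm{Var}(U_0)=2n(n-1)\|W\|^2$, the result follows. □

### A.4 Proofs of Results in Section 4

**Proof of Theorem 4.** For a fixed $F$ with $|F|\le R$, put $f=F_0-F$. The variable $f^2+2\epsilon f$ has mean $\mathcal E(F)$, and its $k$th absolute moment is at most $C^kk!\,\mathcal E(F)$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
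$$\big|\|Y-F\|_n^2-\|\epsilon\|_n^2-\mathcal E(F)\big|\le C\Big(\sqrt{\frac{\mathcal E(F)y}n}+\frac yn\Big)\le\frac{\mathcal E(F)}2+\frac{C'y}n. \tag{A.8}$$
Apply this conditionally on $\widehat F$ with $y=2\log n$. Combining it with Theorem 1(i) and $\log(n)/n=o(\tau)$ proves (i).

For (ii), use the prior in Lemma 7 with the larger $\gamma_i$, and take $F^0=F_0$. Under the mixture, the confidence set contains some $F^0+f$, with $f$ in the support of the prior, with probability at least $1-\alpha$. Under $F^0$, the same event has probability at least $1-\alpha-\eta$. With probability at least $1-2\alpha-\eta$, the set contains both such a point and $F^0$. Their distance is at least $c\rho_n$. □

**Proof of Corollary 1.** Comparing exponents shows that $\rho_n^2=O(e_n(r))$ exactly when $d+1/s\le2\max(r,p/s)$. If this condition fails, $\rho_n^2/e_n(r)$ grows polynomially. Theorem 4(ii) at $F_0=0\in\mathcal M_r$ then rules out adaptation.

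Suppose that the condition holds. For $k\in\{r,d\}$, put $t^2=e_n(k)$. Truncate the link expansion at $2^j\le t^{-1/p}$, keeping the wavelets that meet $[-\log n,\log n]^k$. Truncate the index matrix after row $t^{-1/s}$. Round both as in Section 2.2 and clip to $[-R,R]$.

This gives a finite set that approximates every member of $\mathcal M_k$ in $\|\cdot\|$ with error $\lesssim t$. Its log-cardinality is $\lesssim t^{-k/p}+t^{-1/s}\lesssim nt^2$. By (A.8) and a union bound, least squares over this set has excess risk $\lesssim e_n(k)$ on $\mathcal M_k$, with probability tending to one.

Fit both predictors on one half of the data. Compute their balls from Theorem 4(i) on the other half, and report the smaller one. Its coverage over $\mathcal M_d$ tends to one. On $\mathcal M_k$, its squared radius is $\lesssim e_n(k)+\rho_n^2\lesssim e_n(k)$ with probability tending to one. □
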